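\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Gain from Sharing the Locations of D2D Mobile Relays: Exact Asymptotics and a Square-Root Law in the Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Device-to-Device (D2D) relay selection model of Ibrahim, Assaad and Sayrac, a user learns where a mobile relay is only by paying to use it. Users may act alone or pool their observations, and small experiments showed little difference between the two. We determine how large the difference can be and how much signaling it requires. Let $N$ users share relays that perform planar random walks, and let $M$ be the smaller of the discovery period and the number of regions. We find the exact asymptotics, uniformly in $N$, of the largest ratio between the optimal centralized and distributed rewards. The ratio grows like $N$ and then saturates at an explicit multiple of $\log M\log\log M$. The crossover is given by the sorted step probabilities of the walk. If each user receives only $\rho\ll1$ reports per unit of budget, the largest ratio is $\min\{N,\,2\sqrt{\rho/\log(1/\rho)}\,\log M\log\log M\}$, up to a factor $1+o(1)$ and a bounded additive term. The constant $2$ does not depend on the walk. In particular, about $1/(\log^2M\log\log M)$ reports per unit of budget is the threshold for an unbounded gain.
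\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} cellular user can improve its link by forwarding traffic through nearby devices. When these devices move, the user needs to know where they are. In the model of \cite{IAS}, a Master User (MU) finds this out between two discovery rounds only by selecting a relay and paying for it. If several MUs draw on the same relays, an observation bought by one of them is useful to all. We ask how much the MUs can gain by sharing observations, and how many reports they must exchange to obtain that gain. We answer both questions for the planar random walk mobility used in \cite{IAS}. The comparison is between optimal policies, in the worst case over reward functions, budgets and numbers of relays.

\section{Concept and related work}
Two multi-user schemes are proposed in \cite{IAS}. In the centralized one, the Base Station (BS) collects every observation and decides for everybody. In the distributed one, each MU solves its own constrained partially observable problem. The second is recommended because it is simpler, needs no signaling, and earned almost the same reward in an experiment with five MUs, four relays and sixteen regions. No bound on the loss is given, and intermediate levels of signaling are not considered.

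The following informal picture explains our answer. Suppose that a relay is valuable in one region only. An isolated MU spends almost all its budget finding out when the relay will be there, whereas a group pays this cost once. Moreover, a planar walk visits a region in bursts. After one report that the relay has arrived, an MU can follow it unaided for $e^{\ell}$ epochs. It then catches about $\ell$ visits with about $\ell^2\log\ell$ selections. The reward per selection is thus roughly the square root of the number of reports per selection. Most of the paper is devoted to showing that no reward function and no protocol can do better.

\subsection{Related Work}
The single-user problem is a restless bandit \cite{Whittle} whose arms are observed only when played. Guha, Munagala and Shi \cite{GMS} gave constant-factor approximations for two-state arms. From them we take the description of a policy by waiting times and the use of a dual potential to bound its reward. Slivkins and Upfal \cite{SU} studied a single player whose arms follow one-dimensional reflected Brownian motions. The effect of communication between players has been studied for bandits with fixed unknown means \cite{LZ,LSL,ML,XNC}. In that setting an observation never becomes outdated.

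Timers set from the last known position of a moving object appear in the sensor sleeping policies of Fuemmeler, Veeravalli and Atia \cite{FV,FAV}. Hajek, Mitzel and Yang \cite{HMY} balance searches for a mobile terminal against its location updates, and identify the structure of optimal policies for random walks. Taking steps whose size is governed by the distance to a target is the idea of Muller's walk on spheres \cite{Muller}. Binder and Braverman \cite{BB} analyzed it with potential functions and obtained a tight squared-logarithmic bound in the plane. To our knowledge, no earlier work bounds the ratio studied here.

\subsection{Contribution and Organization}
The paper has two main results:
\begin{itemize}
\item Theorem \ref{th.full} gives the exact asymptotics of the gain from sharing for every number of MUs, both for arbitrary and for identical reward functions.
\item Theorem \ref{th.overhead} gives the trade-off between this gain and the signaling overhead, with its leading constant.
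\end{itemize}
The upper bounds turn any centralized policy into a distributed one. For arbitrary reward functions they hold for each MU separately.

Sections \ref{sec.model} and \ref{sec.problem} define the model and the gain. Section \ref{sec.policies} develops the tools and treats unlimited signaling, and Section \ref{sec.overhead} treats limited signaling. Section \ref{sec.num} evaluates the constants for the mobility of \cite{IAS}. The longer proofs are in the appendices.

\section{System Model}\label{sec.model}
\subsection{Network model}
There are $N$ MUs and $K$ relays. A discovery round at epoch $0$ reveals all relay locations to everybody. At each epoch $t=1,\dots,T$, each MU selects any set of relays, using information gathered up to epoch $t-1$. It then observes the location $X^k_t$ of each selected relay $k$. As in \cite{IAS}, several MUs may use the same relay. Policies may be randomized through a common seed, independent of the relays.

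\subsection{Mobility Model}
The regions form a grid with wrap-around, $\cS=(\Z/n\Z)^2$, and $|\cdot|$ denotes Euclidean distance on $\Z^2$ or on $\cS$. The relays move independently. Each follows $X_t=X_0+Z_t \bmod n$, where $X_0$ is uniform and $Z$ is an independent random walk on $\Z^2$ started at $0$. We write $P$ for the transition matrix of $X$.

The step distribution $\mu$ is fixed and symmetric, with covariance matrix $\sigma^2I$. Its support $D$ is finite, contains $0$ and generates $\Z^2$. This covers the walk of \cite{IAS} at every speed. We put
\begin{equation}\label{eq.kappa}
M=\min\{T,|\cS|\},\qquad \theta=\frac{T}{|\cS|},\qquad \kappa(J)=2\pi\sigma^2\log J\,\log\log J,\qquad \kappa=\kappa(M).
\end{equation}
Logarithms are natural. The number $\theta$ is the expected number of visits of a relay to a given region.

\subsection{Cost and Reward Model}
When MU $i$ selects relay $k$ at epoch $t$, it earns $r_{ik}(X^k_t)$ and pays one unit. The functions $r_{ik}:\cS\to[0,\infty)$ are arbitrary. Each MU may spend at most $B$ units in expectation, the expectation including the initial locations. There is no discounting, as in the experiments of \cite{IAS}. Location-dependent costs are discussed in Section \ref{sec.num}.

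\section{Problem formulation}\label{sec.problem}
\subsection{Distributed and centralized policies}
Under a \emph{distributed} policy, an MU uses only the seed, the discovery round and its own observations. Let $V_i(B)$ be the supremum of the expected reward of MU $i$ over such policies. Running a policy of cost $B'>B$ with probability $B/B'$ shows that
\begin{equation}\label{eq.scale}
V_i(B')\le\max\{1,B'/B\}\,V_i(B).
\end{equation}
Under a \emph{centralized} policy, decisions may depend on the past observations of all MUs. We denote by $Y_i$ the expected reward of MU $i$ under such a policy.

\begin{lemma}\label{lem.N}
Every centralized policy satisfies $Y_i\le N V_i(B)$ for all $i$.
\end{lemma}
\begin{proof}
MU $i$ can simulate the centralized policy by making every selection that any MU would make. This costs at most $NB$ and earns at least $Y_i$. Apply \eqref{eq.scale}.
\end{proof}

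\subsection{Signaling overhead}
We describe a centralized policy by one timer for each pair of an MU and a relay. The timer gives the number of epochs until the next selection, and may be infinite. It is set free of charge at the end of epoch $0$ and of each epoch in which this MU selects this relay. At the end of any other epoch, the BS may overwrite it by sending a \emph{report}. Timers and reports may depend on all pooled observations.

This includes every protocol in which an MU decides about a relay from the seed, the discovery round, its own observations of that relay and messages of any length about that relay. The timer is then the time until the MU would next select the relay if no message came. In particular, silence may carry information.

\begin{definition}
The gain $\Gamma(N,\rho)$ is the supremum of $\sum_iY_i/\sum_iV_i(B)$ over all $K$, all $B>0$, all reward functions that are not all zero, and all centralized policies under which each MU receives at most $\rho B$ reports in expectation. The gain $\Gamma(N)$ is the same supremum with no limit on reports. The gain $\Gamma^{\rm id}(N)$ is $\Gamma(N)$ restricted to reward functions that do not depend on $i$.
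\end{definition}
One report per selection implements any centralized policy, so $\Gamma(N,\rho)=\Gamma(N)$ for $\rho\ge1$.

Throughout, $\delta\in(0,1/10)$ is an accuracy parameter. The constants $c,C$ and those hidden in $O(\cdot)$ depend only on $\mu$, while $C_\delta$ may also depend on $\delta$. ``Large'' means above a threshold depending only on $\mu$ and $\delta$.

\section{Relay Selection Policies}\label{sec.policies}
\subsection{Tracking a set of regions}
For a large constant $d_0$, define
\[
h(d)=\frac{d^2}{2\sigma^2(1+\delta)\log\log(d^2+d_0)},\qquad f(d)=\min\Big\{1,\frac1{h(d)}\Big\},\qquad f_J(d)=f(d)\,\one\{h(d)\le4J\}.
\]
Given $\cF\subseteq\cS$, let $d(x)$ be the distance from $x$ to $\cF$. The \emph{tracker of $\cF$} is the following rule for one relay. After seeing the relay at $x$, select it again
\[
\tau(x)=\max\{1,\lceil h(d(x))\rceil\}
\]
epochs later. The tracker of the empty set never selects.

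\begin{lemma}\label{lem.track}
The tracker has the following properties.
\begin{enumerate}
\item[(a)] For each $t$ there is an event $\cM_t$, determined by $Z$, independent of $X_t$ and of probability at most $\delta$, with this property. If $\cM_t$ fails and $X_t\in\cF$, then a tracker of $\cF$ started before $t$ and still running selects the relay at $t$.
\item[(b)] Suppose that it runs from epoch $u$ to an epoch $u'$ known at $u$, and that all completed waits are at most $J$. Its expected cost is at most $(1+O(\delta))\,\E\sum_{t=u}^{u'-1}f_J(d(X_t))$. Over the whole period, it is at most $(1+O(\delta))\,\theta\sum_xf_M(d(x))$.
\item[(c)] Suppose that every point of $\cF$ is within distance $R\ge1$ of a set $A$. Then, for large $M$ and for large $R$ respectively,
\[
\sum_{x:\,d(x)\ge R/\delta}f_M(d(x))\le(1+O(\delta))\,\kappa|A|,\qquad
\sum_{x:\,R\le d(x)<R^2}f_M(d(x))\le C\kappa(R^2)|A|.
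\]
\item[(d)] For large $M$, tracking $A+D$ over the whole period costs at most $(1+O(\delta))\,\kappa\theta|A|$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app.track}.
\end{proof}

\subsection{A bound for all policies}
The converse bounds rest on a function $\psi(x)$ that bounds the worth of knowing that the relay is at $x$.

\begin{lemma}\label{lem.pot}
Let $\epsilon=\delta/10$, and let $J\le|\cS|$ be large. Put $\lambda_J(t)=(1+\delta)/\kappa(J)$ for $J^{\epsilon/2}<t<J$, and $\lambda_J(t)=J^{-\epsilon/3}$ otherwise. If the points of $A\subseteq\cS$ are at mutual distance at least $\sqrt J$, there is a function $\psi:\cS\to[0,\infty)$ with
\begin{equation}\label{eq.bellman}
P^t(\one_A+\psi)-\psi\le\lambda_J(t)\quad\text{for all }t\ge1,
\end{equation}
and
\begin{equation}\label{eq.size}
\max_x\psi(x)\le\frac{\log J}{4\pi\sigma^2},\qquad \sum_x\psi(x)\le|A|J^{1-\epsilon}.
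\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app.pot}.
\end{proof}

Fix a policy, an MU and a relay. Let $b$ and $m$ be the expected numbers of selections and of reports for this pair. Let $\nu(t)$ be the expected number of times that the timer is set to the value $t$ and is due to expire by epoch $T$. Each such setting is followed by a selection or a report, so $\sum_t\nu(t)\le b+m$.

\begin{lemma}\label{lem.account}
For $A$ and $J$ as in Lemma \ref{lem.pot}, the expected number of selections that find the relay in $A$ is at most
\[
\sum_t\nu(t)\lambda_J(t)+m\,\frac{\log J}{4\pi\sigma^2}+\frac{|A|J^{1-\epsilon}}{|\cS|}.
\]
The last term can be dropped if only the selections after the first report are counted.
\end{lemma}
\begin{proof}
Consider the epochs $u$ at which the timer is set. Let $\tau$ be the value set at $u$, and $u^+$ the next such epoch. Put
\[
\Delta_u=\psi(X_{u^+})-\psi(X_u)+\one\{u^+\text{ is a selection and }X_{u^+}\in A\},
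\]
with $\Delta_u=0$ if there is no $u^+$. Since $\psi\ge0$, in every case
\[
\Delta_u\le\one\{u+\tau\le T\}\big[(\one_A+\psi)(X_{u+\tau})-\psi(X_u)\big]+\one\{u^+\text{ is a report}\}\max\psi .
\]
The value $\tau$ is known at epoch $u$. By \eqref{eq.bellman}, the bracket therefore has conditional expectation at most $\lambda_J(\tau)$. By telescoping, the number of selections that find the relay in $A$ after a setting epoch $u_0$ is at most $\psi(X_{u_0})+\sum_{u\ge u_0}\Delta_u$. For the first claim, take $u_0=0$ and use \eqref{eq.size}. For the second, let $u_0$ be the epoch of the first report and charge $\psi(X_{u_0})\le\max\psi$ to that report.
\end{proof}

We say that an MU has the \emph{hot spot reward} if $K=1$ and its reward function is $\one_{\{0\}}$. With one relay, a distributed policy needs no reports. Take $A=\{0\}$ and $J=M$ in Lemma \ref{lem.account}. The last term is at most $\theta M^{-\epsilon}$, so for the hot spot reward and large $M$,
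\begin{equation}\label{eq.hot}
V_i(B)\le(1+2\delta)B/\kappa\qquad\text{whenever }B\ge\theta .
\end{equation}

\subsection{Performance with unlimited signaling}
Let $\Psi(j)$ be the sum of the $j$ largest step probabilities $\mu(\xi)$, and extend $\Psi$ to $[0,\infty)$ by linear interpolation. Thus $\Psi(u)=u\max\mu$ for $u\le1$, and $\Psi(u)=1$ for $u\ge|D|$.

\begin{theorem}\label{th.full}
As $M\to\infty$, uniformly in $N\ge1$,
\[
\Gamma(N)=(1+o(1))\,N\,\Psi\!\Big(\frac{\kappa}{N}\Big),\qquad
\Gamma^{\rm id}(N)=(1+o(1))\max_{1\le j\le|D|}\frac{N\kappa\,\Psi(j)}{\kappa+jN}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app.full}.
\end{proof}
For $N\ll\kappa$, both gains are asymptotic to $N$, so Lemma \ref{lem.N} is tight even for identical MUs. For $N\gg\kappa$, both are asymptotic to $\kappa\max\mu$. They differ in between because an MU with nothing to earn can spend its whole budget observing for the others.

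\section{Extension to limited signaling}\label{sec.overhead}
The following protocol attains the best trade-off. One MU, the \emph{scout}, tracks the valuable region. When it sees the relay there, a report is sent to the interested MU. That MU runs its own tracker for a session of $e^\ell$ epochs, where $\ell^2\log\ell=2/\rho$. It receives no report during the session, and afterwards it waits for the next one.

\begin{theorem}\label{th.overhead}
Let
\[
G(N,\rho)=\min\Big\{N,\ 2\sqrt{\frac{\rho}{\log(1/\rho)}}\,\log M\log\log M\Big\}.
\]
For every $\delta>0$ there are $\rho_\delta>0$, $M_\delta$ and $C_\delta$ such that, for all $N\ge1$, $0<\rho\le\rho_\delta$ and $M\ge M_\delta$,
\[
|\Gamma(N,\rho)-G(N,\rho)|\le\delta\,G(N,\rho)+C_\delta .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app.overhead}.
\end{proof}

\begin{corollary}
For large $M$, all $N$ and all $\rho\in(0,1]$, the gain $\Gamma(N,\rho)$ is within constant factors of
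\[
\min\Big\{N,\ 1+\sqrt{\rho/\log(2/\rho)}\,\log M\log\log M\Big\}.
\]
Hence, as $N,M\to\infty$, the gain stays bounded if and only if $\rho=O\big(1/(\log^2M\log\log M)\big)$.
\end{corollary}
\begin{proof}
Fix $\delta$. For $\rho\le\rho_\delta$, combine Theorem \ref{th.overhead} with $1\le\Gamma(N,\rho)\le N$. For larger $\rho$, use $\Gamma(N,\rho_\delta)\le\Gamma(N,\rho)\le\Gamma(N)$ and Theorem \ref{th.full}.
\end{proof}

\section{Numerical Illustration}\label{sec.num}
In \cite{IAS}, each coordinate of a relay stays fixed with probability $\sqrt{\epsilon_{\rm fix}}$ and otherwise moves by $\pm1$. Hence $\sigma^2=1-\sqrt{\epsilon_{\rm fix}}$. For the value $\epsilon_{\rm fix}=0.7$ used there, $\kappa\approx1.03\log M\log\log M$, and the gain saturates at about $0.72\log M\log\log M$. At speed $v$, the step distribution is the convolution power $\mu^{*v}$. By \eqref{eq.lclt} below, the coefficient $0.72$ is then replaced by one that tends to $1$ as $v\to\infty$. These formulas are asymptotic and make no prediction for the experiments of \cite{IAS}, where $M=5$.

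Suppose now that costs depend on the location and lie in $[C_{\min},C_{\max}]$ with $C_{\min}>0$. A cost threshold $C_{th}$ allows at most $C_{th}/C_{\min}$ expected selections, and always allows $C_{th}/C_{\max}$. By \eqref{eq.scale}, the largest gain over such costs lies between $\Gamma(N)$ and $(C_{\max}/C_{\min})\Gamma(N)$.

\section{Conclusion}
With planar random walk mobility, distributed relay selection can lose an unbounded factor against centralized selection. This factor is $O(\log M\log\log M)$ however many users and relays there are. The part of it that limited signaling recovers scales, up to a logarithm, as the square root of the overhead. We obtained the leading constant for $\rho\ge1$ and for $\rho\to0$. For a fixed $\rho\in(0,1)$, and at or below the threshold for an unbounded gain, our general bounds give only the order.

\appendices
\section{Proof of Lemma \ref{lem.track}}\label{app.track}
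The function $h$ is increasing, and $h(sd)\le s^2h(d)$ for $s\ge1$. We take $d_0$ so large that $\log\log d_0\ge\max\{\delta^{-3},1/(2\sigma^2)\}$, and enlarge it once more in part (a).

\emph{(a)} Let $\cM_t$ be the event that $h(|Z_t-Z_{t-s}|)>s$ for some $1\le s\le t$. Since $X_0$ is uniform, $X_t$ is independent of $Z$, and hence of $\cM_t$. Suppose that $X_t\in\cF$, that the last observation was at $t-s$, and that there is no selection at $t$. Then $s<h(d(X_{t-s}))\le h(|Z_t-Z_{t-s}|)$, so $\cM_t$ occurs.

Reversing the order of the steps gives $\Prob(\cM_t)\le\Prob(\exists s\ge1:h(|Z_s|)>s)$. The law of the iterated logarithm \cite{HW}, applied along a fine finite set of directions, gives
\[
\limsup_{s\to\infty}\frac{|Z_s|^2}{2\sigma^2s\log\log s}\le1\quad\text{almost surely}.
\]
So almost surely $h(|Z_s|)>s$ for only finitely many $s$. As $d_0\to\infty$, $h$ decreases pointwise to $0$, and the last probability tends to $0$. We choose $d_0$ so that it is at most $\delta$.

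\emph{(b)} We claim that whenever $\tau(x)\le J$,
\begin{equation}\label{eq.charge}
\E\Big[\sum_{s=0}^{\tau(x)-1}f_J(d(X_s))\,\Big|\,X_0=x\Big]\ge\frac{1-\delta}{(1+\delta)^2}.
\end{equation}
Write $d=d(x)$. If $h(d)\le1$, the sum equals $1$. Otherwise every $s$ in the sum satisfies $s<h(d)$, and Chebyshev's inequality gives
\[
\Prob(|Z_s|>\delta d)\le\frac{2\sigma^2h(d)}{\delta^2d^2}\le\delta .
\]
When $|Z_s|\le\delta d$, we have $h(d(X_s))\le(1+\delta)^2h(d)\le4J$. The summand is then at least $1/((1+\delta)^2h(d))$. There are at least $h(d)$ summands, which proves \eqref{eq.charge}.

Charge each selection to the wait that precedes it. These waits are disjoint intervals in $[u,u')$, and it is known at the start of a wait whether it will end by $u'$. Summing \eqref{eq.charge} gives the first bound. Over the whole period, a completed wait is at most $T$. It is also at most $n^2$, because $h(d)\le d^2$. So we may take $J=M$, and the second bound follows since each $X_t$ is uniform.

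\emph{(c)} In $\Z^2$ we have $\sum_{0<|x|\le R'}|x|^{-2}=2\pi\log R'+O(1)$. Therefore, in $\Z^2$ and a fortiori in $\cS$,
\begin{equation}\label{eq.sum}
\sum_{|x|\le R'}f(|x|)\le(1+2\delta)\,\kappa(R'^2)\quad\text{for large }R'.
\end{equation}
If $d(x)\ge R/\delta$, some $y\in A$ has $|x-y|\le(1+\delta)d(x)$, so $f(d(x))\le(1+\delta)^2f(|x-y|)$. If also $f_M(d(x))>0$, then $h(|x-y|)\le16M$, so $|x-y|^2\le M^{1+\delta}$ for large $M$. Summing \eqref{eq.sum} over $y\in A$ gives the first bound.

If $R\le d(x)<R^2$, some $y\in A$ has $|x-y|\le2d(x)\le2R^2$, so $f(d(x))\le4f(|x-y|)$. The second bound follows from \eqref{eq.sum} and $\kappa(4R^4)\le C\kappa(R^2)$.

\emph{(d)} Apply (b) and (c) with $R=\max_{\xi\in D}|\xi|$. At most $C_\delta|A|$ regions have $d(x)<R/\delta$, and $C_\delta\le\delta\kappa$ for large $M$. \qed

\section{Proof of Lemma \ref{lem.pot}}\label{app.pot}
Put $\ell=\log J$ and $c_0=1/(2\pi\sigma^2)$. We use the local limit theorem \cite[Theorem 2.1.1]{LL}: for all $j\ge1$ and $x\in\Z^2$,
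\begin{equation}\label{eq.lclt}
\Big|\Prob(Z_j=x)-\frac{c_0}{j}\,e^{-|x|^2/(2\sigma^2j)}\Big|\le\frac{C}{j^2}.
\end{equation}
We may assume that $A$ is not empty. Fix $x$, and write $p_j=P^j\one_A(x)$ and $\alpha=\mathrm{dist}(x,A)^2/(2\sigma^2)$.

The points of the preimage of $A$ in $\Z^2$ are at mutual distance at least $\sqrt J$. So all of them, except a nearest one, are at distance at least $\sqrt J/2$ from a given lift of $x$. For $j\le J/\ell^2$, Hoeffding's inequality gives $\Prob(|Z_j|\ge\sqrt J/2)\le4e^{-c\ell^2}\le j^{-2}$. Hence
\begin{equation}\label{eq.pj}
\Big|p_j-\frac{c_0}{j}e^{-\alpha/j}\Big|\le\frac C{j^2}\quad(1\le j\le J/\ell^2),\qquad
p_j\le\frac{C}{\min\{j,J/\ell^2\}}\quad(j\ge1).
\end{equation}
The second bound uses that $\max_xP^j\one_A(x)$ does not increase with $j$.

\emph{The function $\psi$.} Let $\omega:[0,\infty)\to[0,1]$ equal $1$ up to $J^\epsilon$, equal $\ell^{-\epsilon}$ at $J^{1-2\epsilon}$, and vanish from $J^{1-\epsilon}$ on. On the two intermediate intervals, let $\omega(j)$ be affine in $\log j$. The absolute values of the two slopes are at most
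\[
\eta=\frac1{(1-3\epsilon)\ell}\qquad\text{and}\qquad\eta'=\frac{1}{\epsilon\,\ell^{1+\epsilon}}\le\eta .
\]
Define $\psi=\sum_{j\ge1}\omega(j)P^j\one_A$. Since $P$ is doubly stochastic, $\sum_x\psi(x)\le|A|J^{1-\epsilon}$. By \eqref{eq.pj},
\[
\psi\le c_0\sum_{j\ge1}\frac{\omega(j)}j+C\le c_0\ell\Big(\epsilon+\frac{1-3\epsilon}{2}+\ell^{-\epsilon}\Big)+C\le\frac{c_0\ell}2
\]
for large $J$. This proves \eqref{eq.size}.

The left side of \eqref{eq.bellman} at $x$ equals $Q_+-Q_-$, where
\[
Q_+=\sum_{j\ge t}\big(\omega(j-t)-\omega(j)\big)p_j,\qquad Q_-=\sum_{1\le j<t}\omega(j)p_j\ge0 .
\]
The coefficients in $Q_+$ are nonnegative, and their sum is $\sum_{j=0}^{t-1}\omega(j)\le\min\{t,2J^{1-\epsilon}\}$. We distinguish three cases.

\emph{Case 1: $t\le J^{\epsilon/2}$ or $t\ge J^{1-\epsilon/2}$.} In the first range only $j>J^\epsilon$ contributes, so $Q_+\le CtJ^{-\epsilon}$. In the second, $Q_+\le CJ^{1-\epsilon}/J^{1-\epsilon/2}$. Both bounds are at most $CJ^{-\epsilon/2}\le J^{-\epsilon/3}\le\lambda_J(t)$.

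In the other two cases only $j\le t+J^{1-\epsilon}\le J/\ell^2$ contributes, so the first estimate in \eqref{eq.pj} applies. Comparison with an integral gives
\begin{equation}\label{eq.dilog}
\sum_{j>t}\frac1j\log\frac j{j-t}\le\int_0^1\frac1u\log\frac1{1-u}\,du=\frac{\pi^2}6<2 .
\end{equation}

\emph{Case 2: $J^{1-3\epsilon/2}<t<J^{1-\epsilon/2}$.} The terms with $j-t<J^{1-2\epsilon}$ contribute at most $CJ^{1-2\epsilon}/t\le CJ^{-\epsilon/2}$. In the remaining terms, $\omega(j-t)-\omega(j)\le\eta'\log\frac j{j-t}$, so they contribute at most $C\eta'$ by \eqref{eq.dilog}. Both quantities are $o(1/\kappa(J))$.

\emph{Case 3: $J^{\epsilon/2}<t\le J^{1-3\epsilon/2}$.} Put $z=\alpha/t$. We have
\begin{equation}\label{eq.Qplus}
Q_+\le c_0\eta\,\Lambda+\frac Ct,\qquad\text{where}\quad \Lambda=\sum_{j>t}\frac{e^{-\alpha/j}}{j}\log\frac j{j-t}<2 .
\end{equation}
Suppose first that $z<(1-3\epsilon)\log\ell$. For $(1-\epsilon)t\le j<t$ we have $\omega(j)\ge\ell^{-\epsilon}/2$ and $e^{-\alpha/j}\ge\ell^{-(1-2\epsilon)}$. Thus $Q_-\ge c\,\epsilon\,\ell^{-1+\epsilon}-C/t$. For large $J$ this exceeds $Q_+=O(1/\ell)$, so $Q_+-Q_-\le0$.

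Suppose now that $z\ge(1-3\epsilon)\log\ell$. By \eqref{eq.dilog}, the terms of $\Lambda$ with $j\le t/\epsilon$ sum to at most $2e^{-\epsilon z}$. For $j>t/\epsilon$ we have $\log\frac j{j-t}\le\frac{t}{(1-\epsilon)j}$. The function $j^{-2}e^{-\alpha/j}$ is unimodal, so its sum is at most its integral plus its maximum, hence at most $1/\alpha+1/\alpha^2$. Therefore
\[
\Lambda\le2e^{-\epsilon z}+\frac{1+1/\alpha}{(1-\epsilon)z}\le\frac{1+o(1)}{(1-\epsilon)(1-3\epsilon)\log\ell},
\]
uniformly in $x$ and $t$ as $J\to\infty$. By \eqref{eq.Qplus},
\[
Q_+\le\frac{1+o(1)}{1-7\epsilon}\cdot\frac{c_0}{\ell\log\ell}\le\frac{1+\delta}{\kappa(J)} .
\]
This proves \eqref{eq.bellman}. \qed

\section{Proof of Theorem \ref{th.full}}\label{app.full}
Write $G=N\Psi(\kappa/N)$, and let $G^{\rm id}$ be the maximum in the statement. Put $\Phi(\beta)=\sum_{\xi\in D}(\mu(\xi)-\beta)_+$. Sorting the step probabilities gives
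\begin{equation}\label{eq.dual}
\Psi(u)=\min_{0\le\beta\le1}\{\Phi(\beta)+\beta u\},\qquad \Phi(\beta)=\max_{0\le j\le|D|}\{\Psi(j)-j\beta\}.
\end{equation}
We have $G\le N$ and $G^{\rm id}\ge N\kappa/(\kappa+|D|N)$. Both $G$ and $G^{\rm id}$ are at least $c\min\{N,\kappa\}$. We prove the theorem up to factors $1+O(\delta)$ for large $M$.

\subsection{Lower bounds}
Take one relay. A scout, drawn at random at epoch $0$, tracks $D$. By Lemma \ref{lem.track}(d), this costs at most $(1+O(\delta))\kappa\theta$.

Given $u\ge1$, choose $\varphi:D\to[0,1]$ with $\sum_\xi\varphi(\xi)\le u$ and $\sum_\xi\varphi(\xi)\mu(\xi)=\Psi(u)$. An MU with the hot spot reward selects at epoch $t$ with probability $\varphi(\xi)$ if the scout, or the discovery round, saw the relay at $-\xi$ at epoch $t-1$. This costs at most $u\theta$. By Lemma \ref{lem.track}(a), it earns at least $(1-\delta)\Psi(u)\theta$.

For identical MUs, give everybody the hot spot reward and draw the scout uniformly. Take $u=j$ and $B=(1+C\delta)\theta(j+\kappa/N)$. By \eqref{eq.hot}, the ratio is at least $(1-O(\delta))\kappa\Psi(j)/(j+\kappa/N)$. Hence $\Gamma^{\rm id}(N)\ge(1-O(\delta))G^{\rm id}$.

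If $N\le1/\delta$, then $G^{\rm id}\ge(1-\delta)N$ for large $M$, so this also gives $\Gamma(N)\ge(1-O(\delta))G$. If $N>1/\delta$, give MU $1$ the hot spot reward and the others zero reward, and draw the scout uniformly among the others. Take $u=\max\{1,\kappa/N\}$ and $B=(1+C\delta)u\theta$. By \eqref{eq.hot}, the ratio is at least $(1-O(\delta))\kappa\Psi(u)/u$. Finally $\kappa\Psi(u)/u=G$, because $\Psi$ is linear on $[0,1]$.

\subsection{A simulation inequality}
Fix a centralized policy and an MU, with reward functions $r_k$ and distributed value $V$. Let $U$ be the expected number of pairs $(k,t)$ such that somebody selects relay $k$ at epoch $t$. Let $w^k_t\in[0,1]$ be weights determined by the seed and the pooled observations up to epoch $t-1$. Suppose that $W=\E\sum_{k,t}w^k_t\le B$. We show that for every $\beta\in[0,1]$,
\begin{equation}\label{eq.sim}
\E\sum_{k,t}w^k_t\,r_k(X^k_t)\le\Big(C_\delta+(1+O(\delta))\frac{\Phi(\beta)U+\beta\kappa W}{B}\Big)V(B).
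\end{equation}

The walk $Z$ is irreducible and recurrent, and the counting measure is invariant for it. Hence the expected number of visits to any given point, from time $1$ up to and including the first return to $0$, equals $1$ \cite[Theorems 1.7.5 and 1.7.6]{Norris}. Choose $H=H(\delta)$ so that, for each $\xi\in D$, the visits up to time $H$ contribute at least $1-\delta$ to this expectation.

Consider one epoch $t>T-H$. An isolated MU can select relay $k$ at epoch $1$ with probability $\E[w^k_t\mid X^k_{t-1}=x]$ when $X^k_0=x$. This costs at most $B$, and earns exactly the contribution of epoch $t$ to the left side of \eqref{eq.sim}. So the last $H$ epochs contribute at most $HV(B)$.

For the other epochs, put
\[
q_k(x)=\frac1\theta\sum_{t=1}^{T-H}\E\big[w^k_t\,\one\{X^k_{t-1}=x\}\big]\in[0,1],
\]
so that $\theta\sum_{k,x}q_k(x)\le W$. These epochs contribute $\theta\sum_{k,y}r_k(y)\sum_\xi\mu(\xi)q_k(y-\xi)$. Since $\mu(\xi)\le(\mu(\xi)-\beta)_++\beta$, this is at most $\Phi(\beta)\Sigma_1+\beta\Sigma_2$, where
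\[
\Sigma_1=\theta\sum_{k,y}r_k(y)\max_{\xi\in D}q_k(y-\xi),\qquad
\Sigma_2=\theta\sum_{k,y}r_k(y)\sum_{\xi\in D}q_k(y-\xi).
\]
We bound each sum by the reward of a distributed policy.

\emph{The sum $\Sigma_1$.} The MU simulates the centralized policy as in Lemma \ref{lem.N}, at cost $U$, and so knows the weights. In addition, for each $k$ and $t\le T-H$, with probability $w^k_t$ it selects relay $k$ throughout the block $t,\dots,t+H-1$. The total cost is at most $U+HW$.

Fix $k$, $y$ and $\xi\in D$, and put $x=y-\xi$. The expected number of blocks started with $X^k_{t-1}=x$ is $\theta q_k(x)$. Cut each such block just after the relay first returns to $x$. The cut blocks are disjoint. For large $n$, wrap-around plays no role within $H$ steps, so each cut block contains on average at least $1-\delta$ visits to $y$. The MU thus selects the relay at $y$ at least $(1-\delta)\theta q_k(y-\xi)$ times on average. This holds for every $\xi\in D$, so
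\[
(1-\delta)\Sigma_1\le V(U+HW).
\]

\emph{The sum $\Sigma_2$.} Let $\gamma=\delta/|D|$. Put each region $x$ in a set $A_k$ independently with probability $\gamma q_k(x)$, and track $A_k+D$ with relay $k$. By Lemma \ref{lem.track}(d), the cost is at most $(1+O(\delta))\gamma\kappa W$. A region $y$ lies in $A_k+D$ with probability
\[
1-\prod_{\xi\in D}\big(1-\gamma q_k(y-\xi)\big)\ge(1-\delta)\gamma\sum_{\xi\in D}q_k(y-\xi).
\]
By Lemma \ref{lem.track}(a),
\[
(1-\delta)^2\gamma\,\Sigma_2\le V\big((1+O(\delta))\gamma\kappa W\big).
\]
Now \eqref{eq.sim} follows from $V(B')\le(1+B'/B)V(B)$, $W\le B$ and $\Phi(\beta)\le1$.

\subsection{Upper bounds}
For arbitrary rewards, let $w^k_t$ indicate that MU $i$ selects relay $k$ at epoch $t$. Then $U\le NB$ and $W\le B$. Minimizing \eqref{eq.sim} over $\beta$ and using \eqref{eq.dual} gives
\[
Y_i\le\big(C_\delta+(1+O(\delta))G\big)V_i(B).
\]

For identical rewards, let $s^k_t$ be the number of MUs that select relay $k$ at epoch $t$, and take $w^k_t=(s^k_t-1)_+/N$. Then $U/N+W\le B$. The average reward $\frac1N\sum_iY_i$ equals the left side of \eqref{eq.sim} plus
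\[
\frac1N\,\E\sum_{k,t}\one\{s^k_t\ge1\}r_k(X^k_t)\le\frac{V(NB)}N\le V(B).
\]
Choose $\beta=G^{\rm id}/\kappa\le1$. The definition of $G^{\rm id}$ gives $\Psi(j)-j\beta\le G^{\rm id}/N$ for all $j$, so $\Phi(\beta)\le G^{\rm id}/N$ by \eqref{eq.dual}. Hence $\Phi(\beta)U+\beta\kappa W\le G^{\rm id}B$, and
\[
\Gamma^{\rm id}(N)\le C_\delta+(1+O(\delta))G^{\rm id}.
\]

For large $M$ and $N\ge N_\delta$, the terms $C_\delta$ are at most $\delta G$ and $\delta G^{\rm id}$ respectively. For $N<N_\delta$ and large $M$, both $G$ and $G^{\rm id}$ are at least $(1-\delta)N$, and Lemma \ref{lem.N} applies. \qed

\section{Proof of Theorem \ref{th.overhead}}\label{app.overhead}
It is enough to prove the statement with $O(\delta)$ in place of $\delta$. Define $\ell$ by $\ell^2\log\ell=2/\rho$, and put $J=e^\ell$ and $g=2\kappa/\kappa(J)$. As $\rho\to0$,
\[
\ell\log\ell=\sqrt{2\log\ell/\rho}\sim\sqrt{\log(1/\rho)/\rho}.
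\]
So we may replace $G(N,\rho)$ by $\min\{N,g\}$, and assume that $\ell$ is large and $\rho\le\delta$.

If $J>M^{1/3}$, then $g\le C$ and the lower bound is trivial. The upper bound then follows from the case $J=M^{1/3}$, since $\Gamma(N,\rho)$ is nondecreasing in $\rho$. We therefore assume $J\le M^{1/3}$.

\subsection{Lower bound}
We may assume $N\ge2$. Give MU $1$ the hot spot reward and the others zero reward. A scout drawn uniformly among the others tracks $\{0\}$, at cost at most $(1+O(\delta))\kappa\theta$ by Lemma \ref{lem.track}(b) and (c).

Whenever the scout sees the relay at $0$ at an epoch $u\ge1$ outside a session, MU $1$ receives a report. It then runs the tracker of $\{0\}$ during the session $u+1,\dots,\min\{u+\lfloor J\rfloor,T\}$. Let $m$ be the expected number of reports.

\emph{Reports.} Continue the walk beyond epoch $T$. The intervals $[u,u+\lfloor J\rfloor]$ are disjoint. Counting the visits to $0$ in them gives
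\[
m\sum_{j=0}^{\lfloor J\rfloor}\Prob(Z_j=0)\le\frac{T+J}{|\cS|}.
\]
By \eqref{eq.lclt} and $J\le T^{1/3}$,
\begin{equation}\label{eq.m}
m\le(1+O(\delta))\frac{2\pi\sigma^2\theta}{\ell}=(1+O(\delta))\,\rho\,\theta\,\frac{\kappa(J)}2 .
\end{equation}

\emph{Cost.} Since $J\le n^{2/3}$, wrap-around plays no role in a session. If $f_J(d)>0$, then $d^2\le J^{1+\delta}$. Hence $f_J(d)\le\min\{1,a/d^2\}$ with $a=2\sigma^2(1+2\delta)\log\ell$. Split according to whether $|Z_t|^2>at$, and use \eqref{eq.lclt}. For $t\ge1$ this gives
\[
\E f_J(|Z_t|)\le\frac1t+\frac{1+C/t}{2\pi\sigma^2t}\,\pi a(\log t+C)\le(1+2\delta)\log\ell\cdot\frac{\log t+C'}{t},
\]
where $C'$ depends only on $\mu$. By Lemma \ref{lem.track}(b), one session costs at most $(1+O(\delta))\ell^2\log\ell/2=(1+O(\delta))/\rho$. With \eqref{eq.m}, all cost and report constraints therefore hold for
\[
B=(1+C\delta)\,\theta\max\Big\{\frac{\kappa(J)}2,\frac{\kappa}{N-1}\Big\}\ge\theta .
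\]

\emph{Reward.} Suppose that $X_t=0$ and $\cM_t$ fails. If $t$ lies in a session, MU $1$ selects the relay. Otherwise the scout sees it and a report is sent. So $Y_1\ge(1-\delta)\theta-m\ge(1-2\delta)\theta$. By \eqref{eq.hot},
\[
\Gamma(N,\rho)\ge(1-O(\delta))\min\{g,N-1\}.
\]

\subsection{Upper bound}
Fix an admissible policy and an MU, with reward functions $r_k$, expected reward $Y$ and distributed value $V$. By Lemma \ref{lem.N}, it suffices to show that $Y\le((1+O(\delta))g+C_\delta)V(B)$. Write $Y=Y'+Y''$, where $Y'$ is earned from each relay before the first report about that relay, and $Y''$ after it.

\emph{Step 1: before the first report.} Fix a relay. As long as no report has come, call the epochs and locations observed so far the \emph{record}. Given the record and the current timer $\tau$, set at epoch $u$, the location $X_{u+\tau}$ has distribution $P^\tau(X_u,\cdot)$.

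An isolated MU can thus proceed as follows. It draws $\tau$ from its conditional distribution given the record, and selects the relay at $u+\tau$ if $u+\tau\le T$. It then computes the conditional probability that a report would have interrupted this wait, given the record, $\tau$ and $X_{u+\tau}$. With this probability it abandons the relay. Otherwise it extends the record and repeats.

By induction, the records have the same distribution as under the centralized policy. There is at most one extra selection per relay, and its probability is at most that of a report about this relay. Hence
\[
Y'\le V((1+\rho)B)\le2V(B).
\]

\emph{Step 2: where the later selections take place.} Let $\theta q_k(y)$ now denote the expected number of selections of relay $k$ at location $y$ after the first report about it. Then $0\le q_k\le1$ and $Y''=\theta\sum_{k,y}q_k(y)r_k(y)$.

Put $J_j=J^{2^{-j}}$ and $R_j=\sqrt{J_j}$ for $0\le j\le j^*$. Here $j^*$ is the last index for which $J_j$ exceeds a fixed large threshold, chosen so that Lemmas \ref{lem.track}(c) and \ref{lem.pot} apply. Then $R_j^2=R_{j-1}$ for $j\ge1$, and $R_{j^*}\le C_\delta$.

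For each $k$ and $j$, build a set $A_{kj}$ by the greedy rule of Vitali's covering argument. Go through the regions in decreasing order of $q_k$, and keep a region if it is at distance at least $R_j$ from all those already kept. Every $y$ is then within distance $R_j$ of some $y'\in A_{kj}$ with $q_k(y')\ge q_k(y)$. Put
\[
n_j=\theta\sum_k\sum_{y\in A_{kj}}q_k(y).
\]
Apply the second claim of Lemma \ref{lem.account} and sum over the relays. Write $\nu$ for the summed timer counts, so that $\sum_t\nu(t)\le(1+\rho)B$. Since $\rho\,\kappa(J_j)\log J_j/(4\pi\sigma^2)\le4^{-j}$, we obtain
\begin{equation}\label{eq.nj}
\kappa(J_j)\,n_j\le\sum_t\nu(t)\,\kappa(J_j)\lambda_{J_j}(t)+4^{-j}B .
\end{equation}
For $j=0$, this gives
\begin{equation}\label{eq.top}
\kappa\,n_0\le(1+O(\delta))\,gB .
\end{equation}
A given $t$ lies in at most $1+\log_2(2/\epsilon)$ of the intervals $(J_j^{\epsilon/2},J_j)$. Also $\sum_j\kappa(J_j)J_j^{-\epsilon/3}\le C_\delta$. Hence $\sum_j\kappa(J_j)\lambda_{J_j}(t)\le C_\delta$ for every $t$, and summing \eqref{eq.nj} gives
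\begin{equation}\label{eq.allscales}
\sum_{j=0}^{j^*}\kappa(J_j)\,n_j\le C_\delta B .
\end{equation}

\emph{Step 3: a distributed policy.} Draw $\zeta$ uniformly in $[0,1]$. With relay $k$, track the set $\cF_k=\{y:q_k(y)>\zeta\}$. A region $y$ belongs to $\cF_k$ with probability $q_k(y)$. By Lemma \ref{lem.track}(a), the expected reward is at least $(1-\delta)Y''$.

Every point of $\cF_k$ is within distance $R_j$ of $A_{kj}\cap\cF_k$, and $\theta\sum_k\E|A_{kj}\cap\cF_k|=n_j$. We bound the cost by Lemma \ref{lem.track}(b) and (c), grouping the regions $x$ by their distance $d(x)$ to $\cF_k$.
\begin{itemize}
\item The regions with $d(x)\ge R_0^2$ contribute at most $(1+O(\delta))\kappa n_0$, since $R_0\ge1/\delta$.
\item For $0\le j\le j^*$, the regions with $R_j\le d(x)<R_j^2$ contribute at most $C\kappa(J_j)n_j$.
\item The regions with $d(x)<R_{j^*}$ lie within distance $2R_{j^*}$ of $A_{kj^*}\cap\cF_k$, so they contribute at most $C_\delta n_{j^*}$.
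\end{itemize}
By \eqref{eq.top} and \eqref{eq.allscales}, the cost is at most $((1+O(\delta))g+C_\delta)B$. Then \eqref{eq.scale} gives $Y''\le((1+O(\delta))g+C_\delta)V(B)$. Together with Step 1, this proves the upper bound. \qed

\end{document}
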